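# Hidden Markov sources: ambiguity, Dirichlet series, and tameness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean costs of tries and binary search trees built on random words depend on the poles of the Dirichlet series $\Lambda(s)=\sum_w p_w^s$ of the source near the line $\Re s=1$. A memoryless source has a pole-free region of hyperbolic shape only under a diophantine condition. We study stationary hidden Markov sources, with a finite irreducible hidden chain and positive entropy. Our main result is a dichotomy, valid for all real parameters and without positivity or invertibility assumptions: either the source is the output of an *unambiguous* finite chain, or it is hyperbolically tame. When the Blackwell measure of the source has no atom, the exponent of the hyperbolic region can be taken arbitrarily small, which never happens for an unambiguous source. If the parameters are algebraic, or the matrices of the model are invertible, the absence of atoms is equivalent to strong tameness, and also to a power saving in the mean size of the trie. An example shows that this equivalence needs some hypothesis on the parameters.

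**Plan of the paper.** Section 1 recalls the notions of tameness and their role in the analysis of trees. Section 2 introduces hidden Markov sources, states the results (Theorems 2 and 3) and compares them with earlier work. Section 3 builds the transfer operator. Section 4 proves the dichotomy, Section 5 deals with atoms, and Section 6 with strong tameness.

## 1. Trees built on general sources.

**1.1. Sources and tameness.** Let $\Sigma$ be a finite alphabet. For a source $\mathcal S$, let $p_w$ be the probability that the emitted word has prefix $w$, and put
$$\Lambda_n(s)=\sum_{|w|=n}p_w^s,\qquad \Lambda(s)=\sum_{n\ge0}\Lambda_n(s),\qquad h=-\lim_n\frac1n\sum_{|w|=n}p_w\log p_w .$$
Terms of probability zero are always omitted, and $s=\sigma+it$. We use the vocabulary of Roux and Vallée [21].

**Definition 1.** *A source is entropic if $\Lambda$ is meromorphic near the half-plane $\sigma\ge1$, with a simple pole of residue $1/h$ at $s=1$. An entropic source is tame on a region if $\Lambda$ has no other pole there, and has polynomial growth there. It is*

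- *S–tame if it is tame on a half-plane $\sigma>1-\delta$, for some $\delta>0$;*
- *H–tame with exponent $\gamma>0$ if it is tame on a region $\sigma>1-\delta(1+|t|)^{-\gamma}$;*
- *periodic if $\Lambda$ is meromorphic on a half-plane $\sigma>1-\delta$ and has a non-real pole on $\sigma=1$.*

**1.2. From tameness to mean costs.** Draw $n$ independent words from the source. We consider the mean size $R(n)$ and the mean path length $C(n)$ of their trie, and the mean number $B(n)$ of symbol comparisons needed to build their binary search tree.

**Theorem 1** [Clément, Fill, Flajolet, Vallée] (see [12, 23] and [21, Theorem 2]). *For an S–tame or H–tame source, the three costs are respectively*
$$\frac nh,\qquad \frac nh\log n+a_1n,\qquad \frac nh\log^2n+a_2n\log n+a_3n,$$
*up to an error term $E(n)$. In the S–tame case, $E(n)=O(n^{1-\delta})$ for some $\delta>0$. In the H–tame case with exponent $\gamma$, $E(n)=O(n\exp[-(\log n)^a])$ for every $a<1/(1+\gamma)$.*

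**1.3. Simple sources.** For a memoryless source, tameness is an arithmetical matter. Such a source is never S–tame, and it is H–tame exactly when the family of ratios $\log p_a/\log p_b$ is diophantine [15, 21]. Some memoryless sources are therefore neither periodic nor H–tame. We ask what remains of this obstruction when a Markov chain is only observed through a code or a noisy channel.

## 2. Tameness of hidden Markov sources.

**2.1. Hidden Markov sources and ambiguity.** A *model* is a family $(M_a)_{a\in\Sigma}$ of nonnegative $m\times m$ matrices whose sum is stochastic and irreducible. The entry $M_a(i,j)$ is the probability of moving from state $i$ to state $j$ while emitting $a$. With $\pi$ the stationary row vector, the model defines the source
$$p_w=\pi M_w\mathbf 1,\qquad M_w=M_{w_1}\cdots M_{w_n}.$$
Throughout the paper, a *hidden Markov source* is a source of this form **with $h>0$**. It extends to a stationary ergodic sequence $(X_k)_{k\in\mathbb Z}$, with law $\mathbb P$.

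**Definition 2.** *A model is unambiguous if two given states are joined by at most one path with a given label. A source is unambiguous if it has some unambiguous model, and ambiguous otherwise.*

Memoryless sources and stationary irreducible Markov chains are unambiguous.

**2.2. The Blackwell measure.** Write $p_w=\alpha A_w\beta$ with real $d\times d$ matrices $A_a$ and $d$ minimal. We recall the properties of this representation [7]. The rows $\alpha A_u$ span $\mathbb R^d$, and so do the columns $A_u\beta$. It is unique up to a change of basis. It is a subquotient of $(\pi,M_a,\mathbf 1)$, defined over the field generated by the entries of the $M_a$.

The *predictions* are the points of the compact convex set
$$D=\{x:\ x\beta=1,\ \ xA_w\beta\ge0\text{ for all }w\}.$$
A prediction $x$ defines a law $P_x$ on infinite words by $P_x(w)=xA_w\beta$, and this law determines $x$. After reading $w$, the prediction becomes $x\cdot w=xA_w/P_x(w)$. By martingale convergence,
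$$x_k=\lim_n\ \alpha\cdot(X_{k-n+1}\cdots X_k)$$
exists almost surely. One has $x_{k+1}=x_k\cdot X_{k+1}$, and $P_{x_k}$ is the law of the future given the past. We call the law $\nu$ of $x_0$ the *Blackwell measure* (compare [8]). It describes predictions of the future output, so it does not depend on the model.

**2.3. Hyperbolic tameness.** A model has *positive columns* if each column of each $M_a$ is either zero or strictly positive. This holds when a chain with positive transition probabilities is observed through any memoryless channel.

**Theorem 2.** *Every hidden Markov source $\mathcal S$ is entropic. Moreover:*

*(a) If $\mathcal S$ is ambiguous, it is H–tame.*

*(b) If $\nu$ has no atom, then $\mathcal S$ is ambiguous, and H–tame with every exponent $\gamma>0$. Every exponent is also admissible if $\mathcal S$ is ambiguous and has a model with positive columns.*

*(c) If $\mathcal S$ is unambiguous, there is $\gamma_0>0$ such that $\mathcal S$ is not H–tame with any exponent $\gamma<\gamma_0$.*

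There is no arithmetical hypothesis in (a) or (b). By §1.3, the exception made in (a) is needed. For models with positive columns, (b) and (c) show that the poles of $\Lambda$ characterise ambiguity.

**2.4. Strong tameness.** Let $r$ be the least rank of a nonzero product $A_w$.

**Definition 3.** *The source is regular if there is $K$ such that the $r$-th singular value of every nonzero $A_w$ is at least $K^{-|w|}$.*

If the $M_a$ are invertible, so are the $A_a$, and the source is regular. The source is also regular if the entries of the $M_a$ are algebraic. Indeed, a nonzero $r\times r$ minor of $A_w$ then lies in a fixed number field, with denominator and conjugates at most exponential in $|w|$. So it is at worst exponentially small.

**Theorem 3.** *Let $\mathcal S$ be a hidden Markov source.*

*(a) If $\nu$ has an atom, $\Lambda$ has infinitely many poles in every half-plane $\sigma>1-\delta$, and $\mathcal S$ is not S–tame.*

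*(b) If $\nu$ has no atom and $\mathcal S$ is regular, then $\mathcal S$ is S–tame.*

*(c) Regularity cannot be removed from (b), even for strictly positive $3\times3$ matrices.*

*(d) If the entries of the $M_a$ are algebraic, $\mathcal S$ is periodic or H–tame.*

**2.5. Consequences for trees, and an example.**

**Corollary.** *For an ambiguous hidden Markov source, the expansions of Theorem 1 hold with $E(n)=O(n\exp[-(\log n)^a])$ for some $a>0$. They hold for every $a<1$ in the two cases of Theorem 2(b). For a regular source, they hold with $E(n)=O(n^{1-\delta})$ for some $\delta>0$ if and only if $\nu$ has no atom. This equivalence is already true for the size of the trie alone.*

Consider the symmetric binary chain that changes state with probability $f\in(0,1)$, $f\neq1/2$.

- Observed exactly, it is unambiguous.
- Observed through an erasure channel with erasure probability in $(0,1)$, it is H–tame with every exponent, but not S–tame.
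- Observed through a binary symmetric channel with error probability in $(0,1/2)$, it is S–tame.

These assertions are checked in §6.5.

**2.6. Some history.** The known criteria for dynamical sources come from Dolgopyat's work [13]. A geometric condition gives S–tameness [2, 11], and diophantine conditions give H–tameness [21]. Both concern uniformly expanding maps of an interval. The maps $x\mapsto x\cdot a$ act in any dimension; they may overlap, be singular, or fail to contract.

For independent invertible matrices, Boyer [9] proved polynomial rates in the renewal theorem under strong irreducibility and proximality. Li [19] proved a uniform spectral gap for Zariski dense walks on split semisimple groups. Barrientos and Malicet [3] dispense with irreducibility, and obtain a renewal theorem without rate under a non-arithmeticity assumption. Here the matrices are dependent, they may be singular, and nothing is assumed about their Zariski closure.

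Several ideas below are borrowed. The exterior-square argument of Lemma 1 comes from quantum trajectories [5, 6]. Finite unions of subspaces were used by Bell and Smertnig [4] to construct unambiguous automata. A pumping criterion for polynomially ambiguous automata appears in [18], and the induction on the rank in §4.2 is in the style of [20]. Field, Melbourne and Török [14] obtained rapid mixing from exponentially small corrections to periods. Lemma 7 adapts the pigeonhole method of Thue and Pisot [22]. Renewal formulae such as (11) occur for variable length chains in [10]. Lemma 9 is an analogue of Guivarc'h's regularity theorem [16]. Section 6 follows Dolgopyat's strategy, with a counting argument in place of uniform cancellation.

## 3. The transfer operator of the predictions.

The constants $c,C>0$ may change from line to line. They never depend on $t$.

**3.1. Forgetting.** Stationarity and minimality give $\alpha\sum_aA_a=\alpha$ and $\sum_aA_a\beta=\beta$. Since $0\le\alpha A_uA_wA_v\beta=p_{uwv}\le p_w$ and $\pi>0$,
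$$\|A_w\|\asymp p_w\asymp\|M_w\|,\qquad P_x(w)\le Cp_w\quad(x\in D).\tag{1}$$
In particular $p_{uv}\le Cp_up_v$. An ergodic source with $h>0$ gives probability zero to each infinite word. Hence $\max_{|w|=n}p_w$ tends to $0$, then does so exponentially, and $\Lambda$ converges for $\sigma>1$.

Put $y_w=A_w\beta/p_w$ and $\omega(w)=\|\wedge^2A_w\|/p_w^2$. Both are bounded. The entries of $p_wA_w-(A_w\beta)(\alpha A_w)$ are coefficients of $\wedge^2A_w$, and $y_w(\alpha\cdot w)$ has rank one. Therefore
$$\|A_w/p_w-y_w(\alpha\cdot w)\|\asymp\omega(w).\tag{2}$$
On $D$ one has $|x-x'|\asymp|x\wedge x'|$, so that
$$|x\cdot w-x'\cdot w|\asymp\frac{|xA_w\wedge x'A_w|}{P_x(w)P_{x'}(w)}.\tag{3}$$
When two points $x,x'$ are given, we write $\mu(w)=\min(P_x(w),P_{x'}(w))$.

**Lemma 1.** *There is $\rho<1$ such that $\mathbb E\,\omega(X_1\cdots X_n)^{1/2}\le C\rho^n$ and*
$$\sum_{|w|=n}\mu(w)\,|x\cdot w-x'\cdot w|^{1/2}\le C\rho^n|x-x'|^{1/2}\qquad(x,x'\in D).\tag{4}$$

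*Proof.* Multiplying the matrix in (2) on the left by $\alpha A_u$ gives $(p_{uw}/p_w)(\alpha\cdot uw-\alpha\cdot w)$. For fixed $u$, martingale convergence shows that $\sum_{|w|=n}p_{uw}|\alpha\cdot uw-\alpha\cdot w|\to0$. The $\alpha A_u$ span, so $\mathbb E\,\omega(X_1\cdots X_n)\to0$. Thus
$$\mathbb E\,\omega(X_1\cdots X_n)^{1/2}=\sum_{|w|=n}\|\wedge^2A_w\|^{1/2}$$
tends to $0$. This sequence is submultiplicative, so it decays exponentially. Then (4) follows from (3) and $\mu\le(P_xP_{x'})^{1/2}$. ∎

For $x'=\alpha$, (1) gives $\mu(w)\ge cP_x(w)$. Time reversal transposes the representation, so $Y=\lim y_{X_1\cdots X_n}$ exists as well, and
$$\mathbb E|x_n-\alpha\cdot(X_1\cdots X_n)|^{1/2}\le C\rho^n,\qquad \mathbb E|Y-y_{X_1\cdots X_n}|^{1/2}\le C\rho^n.\tag{5}$$
For any row $\xi$, the signed measure $w\mapsto\xi A_w\beta$ has density $\xi Y$ with respect to $\mathbb P$.

**3.2. Recurrence.** Let $\Omega$ be the support of $\nu$, and $\Omega^*$ the support of the law of $Y$. If $p_z>0$, let $\nu_z$ be the law of $x_0$ restricted to the event that the past ends with $z$, and let $\Omega_z$ be its support. By stationarity, $x\cdot w\in\Omega_z$ whenever $x\in\Omega$, $P_x(w)>0$ and $w$ ends with $z$. The same facts, and the next lemma, have time-reversed versions for $\Omega^*$.

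**Lemma 2.** *Let $O$ be an open set meeting $\Omega_z$. Under $P_x$, the first time $n\ge1$ at which $X_1\cdots X_n$ ends with $z$ and $x\cdot(X_1\cdots X_n)\in O$ has an exponential tail, uniformly in $x\in D$.*

*Proof.* Take a ball $O'$ centred in $\Omega_z$ with closure in $O$. By ergodicity and (5), $\mathbb P$-almost every word has infinitely many prefixes $w$ that end with $z$ and satisfy $\alpha\cdot w\in O'$. By (1) this also holds $P_x$-almost surely, and by (4) one has $x\cdot w\in O$ for all long such prefixes. So each $x$ has a suitable word with $P_x(w)>0$. This is an open condition on $x$. Compactness and the Markov property conclude. ∎

**Lemma 3.** *Let $x\in\Omega_z$ and $y\in\Omega^*$ satisfy $xy>0$. There are words $v$ ending with $z$ such that $A_v^k/q^k\to y^vx^v$ for some $q>0$, where $x^v\in\Omega_z$ is arbitrarily close to $x$, and $y^v\in\mathbb R_+\Omega^*$ is arbitrarily close to $y/(xy)$.*

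*Proof.* With positive probability, $Y$ is close to $y$. Almost surely, there are infinitely many $n$ for which $v=X_1\cdots X_n$ ends with $z$ and $x_n$ is close to $x$. By (2), Lemma 1 and (5), $A_v/p_v-Yx_n\to0$ almost surely. So $A_v/p_v$ can be made arbitrarily close to $yx$, which has the simple dominant eigenvalue $xy$. Finally $x^v=\lim x\cdot v^k$ lies in $\Omega_z$, and the same argument applies to $y^v$. ∎

**3.3. A word of minimal rank.** From now on, $z$ is a nonempty word such that $A_z$ has rank $r$, and $U$ is the row space of $A_z$. Then $\Omega_z\subset U$. By minimality of $r$, **each $A_w$ is either zero or injective on $U$**.

**Lemma 4.** *There are a point $x_*\in\Omega_z$, a closed neighbourhood $\Gamma$ of $x_*$ in $\Omega_z$, and open sets $O_1,\dots,O_e$ meeting $\Omega^*$, with the following properties. For every choice of $y^{(i)}\in O_i$, the only vector in the span of $\Gamma$ that vanishes on all the $y^{(i)}$ is zero. For $x,x'\in\Gamma$ one has $xy^{(i)}\ge c$ and, uniformly in these choices,*
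$$\max_i|\log R_i-\log R_1|\asymp|x-x'|,\qquad\text{where } R_i=\frac{x'y^{(i)}}{xy^{(i)}}.$$

*Proof.* Let $E(x)$ be the span of $\{y\in\Omega^*:xy>0\}$. It is nonzero because $\mathbb E[xY]=1$. Choose $x_*\in\Omega_z$ such that $E=E(x_*)$ has maximal dimension, and a basis $y^{(1)},\dots,y^{(e)}$ of $E$ in $\Omega^*$ on which $x_*$ is positive.

On a small neighbourhood $\Gamma$ one has $xy^{(i)}\ge c$. Hence $E(x)=E$ by maximality, and every $x\in\Gamma$ vanishes on $\Omega^*\setminus E$. A vector $\xi$ in the span of $\Gamma$ that vanishes on the basis then satisfies $\xi Y=0$ almost surely, so $\xi=0$. Thus $|\xi|\le C\max_i|\xi y^{(i)}|$ on this span. These inequalities persist when the $y^{(i)}$ vary in small neighbourhoods $O_i$.

Take $\xi=x'-R_1x$. Since $x'-x=\xi-(\xi\beta)x$, we get $|x-x'|\le C\max|R_i-R_1|$. As $c\le R_i\le C$, this is the lower bound. The upper bound is clear. ∎

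**3.4. The operator.** Let $[f]$ be the Hölder seminorm of exponent $1/4$ on $D$. For $t\ge1$, put $\|f\|_{(t)}=\max(\|f\|_\infty,t^{-1/4}[f])$. On the Hölder space, define
$$\mathbf H_sf(x)=\sum_aP_x(a)^sf(x\cdot a),\qquad \mathbf H=\mathbf H_1 .$$
Then $\Lambda_n(s)=\mathbf H_s^n1(\alpha)$.

Write $P=P_x(a)$ and $P'=P_{x'}(a)$. We have $|P-P'|\le C|x-x'|$. When $\mu(a)>0$, we also have
$$|P^{it}-P'^{it}|\le2\big(|t|\,|P-P'|/\mu(a)\big)^{1/4},\qquad |x\cdot a-x'\cdot a|\le C|x-x'|/\mu(a)^2 .$$
It follows that $\mathbf H_s$ is locally bounded, hence holomorphic, for $\sigma>1/2$. It also follows that $\|\mathbf H_s\|_{(t)}\le C$ when $|s-1-it|\le1/4$. On the line $\sigma=1$, the same inequalities give
$$\begin{aligned}|\mathbf H_{1+it}f(x)-\mathbf H_{1+it}f(x')|\le{}&\sum_a\mu(a)|f(x\cdot a)-f(x'\cdot a)|\\&+C(|t||x-x'|)^{1/4}\big(\mathbf H|f|^2(x)\big)^{1/2}+C|x-x'|\,\|f\|_\infty .\end{aligned}\tag{6}$$
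When (6) is iterated along a word $w$, the product of the successive minima is at most $\mu(w)$. With (4) and Cauchy–Schwarz we obtain
$$[\mathbf H^n_{1+it}f]\le C\rho^{n/2}[f]+C(1+|t|)^{1/4}\|f\|_\infty,\qquad\|\mathbf H^n_{1+it}f\|_\infty\le\|f\|_\infty.\tag{7}$$
By Hennion's theorem [17], these inequalities imply that the essential spectral radius is at most $\rho^{1/2}$. So $I-\mathbf H_s$ is Fredholm of index zero near the line $\sigma=1$.

**Proposition 1.** *The source is entropic. Moreover:*

*(a) If $\|(I-\mathbf H_{1+it})^{-1}\|_{(t)}\le t^\gamma$ for all large $t$, it is H–tame with exponent $\gamma$.*

*(b) If $\|\mathbf H^n_{1+it}\|_{(t)}\le t^Ce^{-cn}$ for all large $t$ and all $n$, it is S–tame.*

*Proof.* For $\sigma>1$ one has $\|\mathbf H_s^nf\|_\infty\to0$, so $I-\mathbf H_s$ is injective. By the analytic Fredholm theorem, $\Lambda(s)=(I-\mathbf H_s)^{-1}1(\alpha)$ is meromorphic near the line.

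If a real $f$ satisfies $\mathbf Hf=f$, the sets where it is maximal and minimal are closed and invariant. By Lemma 2 both contain $\Omega$, so $f$ is constant. Since $\mathbf H$ is power bounded, the eigenvalue $1$ is simple. The perturbed eigenvalue has derivative $\int\sum_aP_x(a)\log P_x(a)\,d\nu=-h$ at $s=1$. Thus the source is entropic. The range of $I-\mathbf H$ consists of the functions of $\nu$-mean zero, so the Cesàro means of the $\mathbf H^j$ converge in norm to $f\mapsto\int f\,d\nu$.

Under either hypothesis, $I-\mathbf H_{1+it}$ is invertible for large $|t|$; negative $t$ follow by conjugation. Suppose $\mathbf H_{1+it}f=f$ with $t\ne0$ and $\|f\|_\infty=1$. The maximum argument gives $|f|=1$ and $P_x(a)^{it}f(x\cdot a)=f(x)$ on $\Omega$. The nonzero functional $g\mapsto\int g\bar f^{\,k}d\nu$ then vanishes on the range of $I-\mathbf H_{1+ikt}$. This is impossible for large $k$. So $s=1$ is the only pole on the line, and only large $t$ remain to be treated.

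(a) By Cauchy's estimate, $\|\partial_s\mathbf H_s\|_{(t)}\le C$ near $1+it$. A Neumann series gives $|\Lambda(s)|\le2t^\gamma$ for $|s-1-it|\le ct^{-\gamma}$. Further to the right, use $|\Lambda(s)|\le\Lambda(\sigma)$.

(b) On the disc of radius $1/2$ centred at $1+it$, we have $|\Lambda_n|\le|\Sigma|^n$. On its vertical diameter, $|\Lambda_n|\le t^Ce^{-cn}$. The two-constants theorem on each half-disc gives $|\Lambda_n|\le t^Ce^{-cn/2}$ on a concentric disc of fixed radius. It remains to sum over $n$. ∎

## 4. Ambiguity and hyperbolic tameness.

**4.1. Pumping sequences.** Fix a model with $m$ states and put $N=m!$. A *pumping sequence* is
$$\varphi(n)=xA_w^{Nn}y,\qquad x\in\Omega,\quad y\in\Omega^*,\quad w\in\Sigma^\star .$$
For $n\ge d$, it is a combination of terms $n^j\zeta^n$, where $\zeta$ is a nonzero eigenvalue of $A_w^N$. The coefficients are bilinear in $(x,y)$. We call $\varphi$ *geometric* if it is eventually of the form $c\lambda^n$, possibly with $c=0$. This is a closed condition on $(x,y)$.

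The points $x$ and $y$ are limits of points $\alpha\cdot u$ and $y_v$. Taking limits of $\pi M_u/p_u$ and $M_v\mathbf 1/p_v$ gives $\varphi(n)=\tilde xM_w^{Nn}\tilde y$ with $\tilde x,\tilde y\ge0$. The irreducible blocks of $M_w^N$ are primitive or zero. Keep only the states that lie on a path from the support of $\tilde x$ to that of $\tilde y$. The Perron–Frobenius theorem then shows that, unless $\varphi$ is eventually zero,
$$\varphi(n)=\lambda^n\big(P(n)+e(n)\big).\tag{8}$$
Here $\lambda>0$, $P$ is a nonzero real polynomial, and $e$ is a combination of terms $n^j\zeta^n$ with $0<|\zeta|<1$.

**4.2. A characterisation of unambiguous sources.**

**Proposition 2.** *The source is unambiguous if and only if all its pumping sequences are geometric.*

*Proof of necessity.* Take an unambiguous model. We may work with this model and with any multiple of $N$. Indeed, by (8), a pumping sequence is geometric as soon as it is so on each residue class modulo some integer, and these subsequences are multiples of pumping sequences.

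Each nonzero entry of $M_w^{Nn}$ is the weight of a single path. A long path in the graph of $M_w$ contains a cycle whose length divides $N$. Repeating this cycle gives the unique paths for all larger $n$. So every entry is eventually geometric, and if it is not eventually zero, its ratio is a product of $N|w|$ transition probabilities.

Take $v$ as in Lemma 3. The entries of $M_v^{Nk}/q^{Nk}$ are bounded, by (1), and eventually geometric. So these matrices converge to a matrix $\Pi$, whose support lies in that of $M_v^{Nk}$ for large $k$. By (1), $A_u$ and $M_u$ have the same spectral radius for each $u$. Applying this to $u=v^{Nk}W$ and passing to the limit, we see that $x^vA_Wy^v$ is the spectral radius of $\Pi M_W$.

By unambiguity, each entry of a power of $\Pi M_W$ comes from at most one path. So this radius is the largest geometric mean of the weights along a simple cycle. For $W=uw^{Nn}u'$, every entry of $\Pi M_W$ is eventually geometric in $n$. Hence so is $(x^vA_u)A_w^{Nn}(A_{u'}y^v)$. By Lemma 2, the normalised orbits of $x^v$ and $y^v$ are dense in $\Omega$ and $\Omega^*$. Closedness concludes.

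*Proof of sufficiency.* Fix $x^\circ\in\Omega$ and $y^\circ\in\Omega^*$. Put $\mathcal X=\{x^\circ A_u\}$ and $\mathcal Y=\{A_uy^\circ\}$, where $u$ ranges over all words.

*Step 1: components.* Take a minimal finite union of subspaces containing $\mathcal X$, and call its maximal subspaces $V$ *components*. By minimality, $\mathcal X\cap V$ is not covered by finitely many proper subspaces of $V$. It follows that each $VA_a$ lies in a component. Define the components $W$ of $\mathcal Y$ in the same way.

Form a finite graph whose vertices are the pairs $(V,W)$. To such a vertex attach the space of restrictions $\{\xi|_W:\xi\in V\}$. Draw an edge labelled $a$ from $(V,W)$ to $(V',W')$ when $VA_a\subset V'$ and $A_aW'\subset W$. This edge carries the linear map $\xi|_W\mapsto(\xi A_a)|_{W'}$, and a path carries the composite map.

*Step 2: closed paths.* Let $g$ be the map of a closed path at $(V,W)$ with label $w$. By hypothesis, each pair in $(\mathcal X\cap V)\times(\mathcal Y\cap W)$ is a zero of one of the finitely many bilinear forms
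$$(x,y)\mapsto xA_w^{Nd}(A_w^N-\lambda)y,\qquad\lambda\text{ an eigenvalue of }A_w^N.$$
Apply the covering property of Step 1, first to $W$ with $x$ fixed, then to $V$. One of these forms vanishes on all of $V\times W$. Hence $g^{Nd}(g^N-\lambda)=0$.

*Step 3: the path maps are finite in number, up to scalars.* We use descending induction on the rank. Assume the claim for ranks greater than $k\ge1$. Cut a nonempty path of rank $k$ into successive shortest nonempty pieces of rank $k$, followed by a remainder that is empty or has larger rank. By induction, the pieces and remainders give finitely many maps up to scalars.

Form a second finite graph whose vertices are the maps $F$ of the pieces, up to scalars and with their endpoints. Draw an edge $F\to F'$ when $F$ followed by $F'$ is defined and has rank $k$. In that case $F'$ restricts to an isomorphism from $\operatorname{Im}F$ onto $\operatorname{Im}F'$. By Step 2, a closed path at $F$ gives an automorphism of $\operatorname{Im}F$ whose $N$-th power is scalar. These automorphisms form a subgroup of $\mathrm{PGL}_k(\mathbb R)$ of finite exponent. By Burnside's theorem, a linear group of finite exponent in characteristic zero is finite. Every path in a finite graph is a simple path with closed paths inserted at its vertices. So there are finitely many maps of rank $k$ up to scalars.

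Given $u$ and $W$, choose components of $\mathcal X$ forwards along $u$, starting with one that contains $x^\circ$. Choose components of $\mathcal Y$ backwards, starting with $W$. This exhibits $(x^\circ A_u)|_W$ as the image of a restriction of $x^\circ$ under a path map. Therefore *the restrictions to $W$ of the vectors of $\mathcal X$ lie on finitely many lines.*

*Step 4: the unambiguous model.* For each $a$ and $W'$, choose a component $a\circ W'$ containing $A_aW'$. Consider the families $(b_W)$ such that $b_W\in W$, $xb_W\ge0$ for all $x\in D$, and $\sum\alpha b_W=1$. They form a convex set, which is nonempty thanks to $y^\circ$. It is compact because $0\le\alpha A_ub_W\le\alpha b_W$. The right side of
$$b_W=\sum_{(a,W'):\ a\circ W'=W}A_ab_{W'}\tag{9}$$
maps this set into itself, so (9) has a solution. With $b=\sum b_W$, the law $w\mapsto\alpha A_wb$ is stationary and at most $Cp_w$. By ergodicity it equals $p$, so $b=\beta$.

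Take as states the pairs $(W,\xi)$ with $\xi=x|_W/(xb_W)$, where $x\in\mathcal X$ and $xb_W>0$. By Step 3 there are finitely many. For each $(a,W')$ with $a\circ W'=W$, the chain emits $a$ with probability $\xi(A_ab_{W'})$, and moves to the state defined by $W'$ and $xA_a$. These probabilities add up to $1$ by (9).

The final state and the label of a path determine all its components $W$. The initial state then determines all the $\xi$. So the chain is unambiguous.

Start it in the state defined by $W$ and $x^\circ$ with probability $x^\circ b_W$. By telescoping, it emits $w$ and ends with component $W'$ with probability $x^\circ A_wb_{W'}$. Its output law is therefore $P_{x^\circ}$. Averaging the initial law over time gives a stationary chain whose output law is at most $Cp$, hence equal to $p$. By ergodicity, one of its irreducible classes already has output law $p$. ∎

**4.3. A large resolvent forces a resonance.** Suppose that some pumping sequence for the word $w$ is not geometric. Among the pairs $(x,y)$ whose sequence contains all the terms $n^j\zeta^n$ of this one, choose a pair with the largest number of terms. On a small neighbourhood $\mathcal O$ of it in $\Omega\times\Omega^*$, the set of terms is constant, and their coefficients stay away from zero. In particular, there are $n_0,c_0>0$ such that $\varphi(n)\ge e^{-n/(4c_0)}$ on $\mathcal O$ for $n\ge n_0$.

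**Lemma 5.** *Fix $\gamma>0$. If $t$ is large and the bound of Proposition 1(a) fails at $t$, then some pair $(x,y)\in\mathcal O$ satisfies*
$$t\big(\log\varphi(n)-\log\varphi(n_0)\big)\in2\pi\mathbb Z+O(t^{-\gamma/8})\qquad(n_0\le n\le c_0\gamma\log t).\tag{10}$$

*Proof.* As the index is zero, there is $g$ with $\|g\|_{(t)}=1$ and $\|g-\mathbf H_{1+it}g\|_{(t)}\le t^{-\gamma}$. Inequality (7), with a large fixed $n$, gives $\|g\|_\infty\ge c$.

We have $|g|\le\mathbf H^j|g|+jt^{-\gamma}$. Take $k=\lceil C\log t\rceil$, so that $\mathbf H^k|g|$ has bounded Hölder norm, and average over $k\le j<2k$. The convergence of the Cesàro means gives $\|g\|_\infty\le\int|g|\,d\nu+o(1)$. So $|g|\ge c/2$ outside a set of $\nu$-measure $o(1)$.

By stationarity, for every $\ell$,
$$\int\sum_{|u|=\ell}P_x(u)\big|P_x(u)^{it}g(x\cdot u)-g(x)\big|^2d\nu=2\Re\int\bar g\,(g-\mathbf H^\ell_{1+it}g)\,d\nu\le2\ell t^{-\gamma}.$$

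Draw $x$ with law $\nu$. Independently, draw $X_1X_2\cdots$ with law $\mathbb P$, and put $y=Y$ and $v=X_1\cdots X_k$. We enlarge the constant in $k$ as needed, depending on $\gamma$. Let $\varphi_v(n)=xA_w^{Nn}y_v$, so that $P_x(w^{Nn}v)=p_v\varphi_v(n)$. By Markov's inequality, Lemma 1 and (5), the following hold with probability $1-o(1)$:

- $|g(x)|\ge c/2$;
- $\omega(v)+|y_v-y|\le t^{-1-2\gamma}$;
- for all $n\le c_0\gamma\log t$,
$$\varphi_v(n)\,\big|p_v^{it}\varphi_v(n)^{it}g(x\cdot w^{Nn}v)-g(x)\big|^2\le t^{-\gamma/2}.$$

The event $(x,y)\in\mathcal O$ has a fixed positive probability, so we may assume that it occurs too. In the range of (10), we then have $\varphi(n)\ge t^{-\gamma/4}$. Hence $\varphi_v(n)/\varphi(n)=1+O(t^{-1-\gamma})$, and (2) gives $|x\cdot w^{Nn}v-\alpha\cdot v|=O(t^{-1-\gamma})$. It follows that
$$p_v^{it}\,g(\alpha\cdot v)\,\varphi(n)^{it}=g(x)+O(t^{-\gamma/8}).$$
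Comparing $n$ with $n_0$ gives (10). ∎

**4.4. Resonances are impossible.** Let $S$ be the shift on sequences, and $\Delta=S-I$. The degree of $P$ in (8) is constant on $\mathcal O$.

**Lemma 6.** *If $P$ is not constant and $\gamma$ is large enough, then (10) fails on $\mathcal O$ for all large $t$.*

*Proof.* Put $k=\lceil\log t\rceil$ and $n=Lk$, with $L\ge10$ a large fixed integer. The roots $z_j$ of $P$ are bounded on $\mathcal O$. For some $\xi\in[n,n+k]$,
$$\Delta^k\log P(n)=\pm(k-1)!\,\xi^{-k}\sum_j(1-z_j/\xi)^{-k}.$$
For large $L$, each term of the sum is within $1/2$ of $1$. The contribution of $e$ to $\Delta^k\log\varphi(n)$ is $O(2^ke^{-cLk})$. Thus, for $L$ large and then $t$ large,
$$(3L)^{-k}\le|\Delta^k\log\varphi(n)|\le1/t .$$
But (10) places $t\Delta^k\log\varphi(n)$ within $O(2^kt^{-\gamma/8})$ of $2\pi\mathbb Z$. This is a contradiction when $\gamma$ is large in terms of $L$. ∎

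**Lemma 7.** *If $P$ is constant, then for every $\gamma>0$, (10) fails on $\mathcal O$ for all large $t$.*

*Proof.* After division by $P$, the sequence is $\lambda^n(1+e(n))$ with $e\ne0$. Put $a_n=\Delta^2\log(1+e(n))$. Suppose that (10) holds along a sequence $t\to\infty$. For some $\eta\in(0,1)$, we then have
$$ta_n\in2\pi\mathbb Z+O(t^{-\eta})\qquad(n_0\le n\le\eta\log t).$$
Here $e$ depends on $t$. We may assume that its coefficients converge, and the limit is nonzero.

Expanding the logarithm gives a series $a_n\sim\sum_\zeta\pi_\zeta(n)\zeta^n$, indexed by the semigroup generated by the numbers $\zeta$ that occur in $e$. The polynomials $\pi_\zeta$ depend continuously on $e$. For each $\delta>0$, the finite sum over $|\zeta|\ge\delta$ equals $a_n+O_\delta(\delta^n)$, uniformly in $t$.

*For the limiting $e$, infinitely many $\pi_\zeta$ are nonzero.* Since no $\zeta$ equals $1$, it suffices to prove this for the series $g=\log(1+e)$. Restrict to an arithmetic progression on which $e\ne0$ and the numbers $\zeta$ generate a torsion-free group. The finite sums then form an integral domain, graded by $-\log|\zeta|$. Multiplication of each term by its degree is a derivation $\partial$, and $(1+e)\,\partial g=\partial e\neq0$. If $g$ were a finite sum, the left side would have a larger top degree than the right side.

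*An auxiliary polynomial.* Choose $\delta_0$ with $\delta_0^{\eta/2}\le \exp(-3)$, and truncate the series at $\delta_0$. By the pigeonhole principle, there is $J$, independent of $t$, with the following property. Some nonzero integer polynomial $R$, of degree at most $J$ and with coefficients at most $t^{\eta/2}$ in absolute value, satisfies $R^{(j)}(\zeta)=O(t^{-2})$ for all $|\zeta|\ge\delta_0$ and all $j$ up to the possible degree of $\pi_\zeta$. Indeed, if these are $J_0$ real conditions, we place at least $t^{\eta(J+1)/2}$ polynomials in $O_J(t^{3J_0})$ boxes. The sequence $b=R(S)a$ satisfies
$$b_n=O(t^{-2})\quad\big(n\ge\tfrac\eta2\log t\big),\qquad tb_n\in2\pi\mathbb Z+O(t^{-\eta/2})\quad(n_0\le n\le\eta\log t-J).$$

*Backward propagation.* Choose distinct $\zeta_0,\dots,\zeta_J$ whose limiting polynomials are nonzero. Choose $\eta'\in(0,\eta/2)$ with $|\zeta_i|^{\eta'}\ge\exp(-1/2)$ for all $i$. Then choose $\delta_1\le\min|\zeta_i|$ with $\delta_1^{\eta'}\le\exp(-3)$, and put $n_1=\lceil\eta'\log t\rceil$.

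Truncation at $\delta_1$ gives $b_n=b_n'+O(t^{-2})$ for $n\ge n_1$. The sequence $b'$ satisfies a fixed linear recurrence with nonzero roots. Running it backwards gives
$$|b_n|\le C\max_{1\le i\le C}|b_{n+i}|+Ct^{-2}.$$
If the later values of $tb$ are $O(t^{-\eta/2})$, then $|tb_n|<1$. The multiple of $2\pi$ near $tb_n$ is then $0$, so $tb_n=O(t^{-\eta/2})$ with the original constant. By downward induction, this bound holds for all $n\ge n_1$.

*Conclusion.* The sequence $i\mapsto b'_{n_1+i}$ is $O(1/t)$ and belongs to a fixed finite-dimensional space. So all its coefficients are $O(1/t)$. Since $|\zeta_i|^{n_1}\ge ct^{-1/2}$ and $n_1=O(\log t)$, the coefficients of the polynomials $R(\zeta_iS)\pi_{\zeta_i}$ tend to $0$.

Divide $R$ by its largest coefficient, which has modulus at least $1$, and pass to a limit $R_\infty\ne0$. Then $R_\infty(\zeta_iS)$ kills a nonzero polynomial, so $R_\infty(\zeta_i)=0$. This gives $J+1$ roots to a nonzero polynomial of degree at most $J$, a contradiction. ∎

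**4.5. Proof of Theorem 2(a) and (b).** An ambiguous source has a non-geometric pumping sequence, by Proposition 2. Lemmas 5, 6, 7 and Proposition 1(a) prove (a).

If the model has positive columns, so does every nonempty product $M_w$. The Perron–Frobenius theorem shows that the nonzero entries of $M_w^{Nn}$ are all of the order of one $\lambda^n$. So $P$ is constant, and Lemma 7 gives every exponent.

Suppose now that $\nu$ has no atom. Then $\Gamma$ is infinite. Take $y^{(i)}\in O_i\cap\Omega^*$, and apply Lemma 3 to $(x_*,y^{(1)})$. We obtain a word $v$ such that $x^v$ is interior to $\Gamma$ in $\Omega_z$, and $xy^v>0$ on $\Gamma$. Take $x\in\Gamma$ with $x\ne x^v$, and put
$$\xi_n=xA_v^{Nn}-q^{Nn}(xy^v)x^v=\big(x-(xy^v)x^v\big)A_v^{Nn}.$$
For large $n$, this vector lies in the span of $\Gamma$, because $x\cdot v^{Nn}\to x^v$. It is nonzero, by injectivity on $U$. By Lemma 4, there is $i$ such that $\xi_ny^{(i)}\ne0$ infinitely often.

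So $xA_v^{Nn}y^{(i)}$ contains the simple dominant eigenvalue of $A_v^N$ and at least one other term. The source is therefore ambiguous, and $P$ is constant on the corresponding set $\mathcal O$. Lemma 7 applies again. ∎

## 5. Sources whose Blackwell measure has an atom.

**5.1. A renewal formula.** In this section, $\nu$ has an atom.

**Lemma 8.** *The set $\Omega_z=\{\xi_1,\dots,\xi_k\}$ is finite, and the laws $P_{\xi_i}$ are pairwise singular.*

*Proof.* The set of atoms is invariant under the transitions. By ergodicity, $\nu$ is purely atomic. Let $x\ne x'$ be atoms of $\nu_z$. Under $P_x$, the law of $x\cdot(X_1\cdots X_n)$ is at most $\nu/\nu(\{x\})$, and likewise for $x'$.

Given $\varepsilon>0$, there is thus a finite set $F$ such that, for all $n$, the words of length $n$ with $x\cdot w\notin F$ or $x'\cdot w\notin F$ have $\mu$-mass at most $\varepsilon$. For the other words, the two images are distinct points of $F$, by injectivity on $U$. By (4), the mass of these words tends to $0$. Hence $\sum_{|w|=n}\mu(w)\to0$, and $P_x\perp P_{x'}$. Pairwise singular laws are linearly independent, so $\nu_z$ has at most $r$ atoms. ∎

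**Proposition 3.** *For some $\delta>0$, one has on $1-\delta<\sigma<2$*
$$\Lambda(s)=\frac{\Theta(s)}{1-Q(s)}+\Psi(s).\tag{11}$$
*Here $\Psi$ is holomorphic and $O(|s|)$. The functions $\Theta$ and $Q(s)=\sum_uq_u^s$ are absolutely convergent sums of $s$-th powers of positive numbers, with $\Theta(1)>0$, $Q(1)=1$ and $Q'(1)<0$. The sum $Q$ is over the words of first return to $\xi_1$, and $\xi_1A_u=q_u\xi_1$.*

*Proof.* We use the following consequence of Hölder's inequality. If $a_w\ge0$ and $\sum_{|w|=n}a_w$ decays exponentially, then $\sum a_w^s$ converges absolutely on a half-plane $\sigma>1-\delta$.

By Lemma 2, this applies to the words that avoid $z$. Any other word is uniquely $wu$, where $w$ stops at the first occurrence of $z$, and the remark applies to these $w$ too. Since $\alpha\cdot w$ is a conditional mean of $x_0$, we have $\alpha A_w=\sum_ic_i(w)\xi_i$ with $0\le c_i(w)\le p_w$. Thus $p_{wu}=\sum_ic_i(w)P_{\xi_i}(u)$.

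For $a_1,\dots,a_k\ge0$ and $1/2\le\sigma\le2$, expansion around the largest $a_i$ gives
$$\Big|\Big(\sum_i a_i\Big)^s-\sum_i a_i^s\Big|\le C|s|\sum_{i<j}(a_ia_j)^{\sigma/2}.$$
For $i\ne j$, Lemma 8 gives $(\xi_iY)(\xi_jY)=0$ almost surely. By (5),
$$\sum_{|u|=n}\big(P_{\xi_i}(u)P_{\xi_j}(u)\big)^{1/2}\le C\,\mathbb E|Y-y_{X_1\cdots X_n}|^{1/2}\le C\rho^n.$$
Up to a term of the type $\Psi$, the series $\Lambda(s)$ therefore equals $\sum_i\sum_wc_i(w)^s\sum_uP_{\xi_i}(u)^s$.

Cut each $u$ at the visits of the prediction to $\xi_1$. By Lemma 2, the hitting times of $\xi_1$ from the points $\xi_i$ have exponential tails. The words with no visit contribute to $\Psi$. The parts before the first visit and after the last one contribute to $\Theta$, and the returns give $1/(1-Q)$. Finally $Q\not\equiv1$, since $\Lambda$ converges for $\sigma>1$, so $Q'(1)<0$. ∎

**5.2. Proof of Theorem 3(a).** By Dirichlet's theorem on simultaneous approximation, there are $t_k\to\infty$ such that $Q(s+it_k)\to Q(s)$ and $\Theta(s+it_k)\to\Theta(s)$, uniformly near $s=1$. By Hurwitz's theorem, $1-Q$ has zeros $1+it_k+o(1)$. The function $\Theta$ does not vanish there, so they are poles of $\Lambda$. ∎

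**5.3. Proof of Theorem 2(c).** By Theorem 2(b), an unambiguous source has an atom, so (11) holds. In an unambiguous model, $q_u^N$ is a nonzero eigenvalue of $M_u^N$. It is therefore the ratio of one of the eventually geometric entries of $M_u^{Nn}$. By §4.2, it is a product of $N|u|$ transition probabilities.

Form a finite list of real numbers as follows. Take $(\log p)/N$ for each nonzero transition probability $p$. Add the logarithms of finitely many terms of $\Theta(1)$ that carry three quarters of its sum. Let $k$ be the length of the list. By Dirichlet's theorem, there are arbitrarily large $t$ whose products with all these numbers lie in $2\pi\mathbb Z+O(t^{-1/k})$.

For such $t$, and $s$ near $1$, we have $Q(s+it)=Q(s)+O(t^{-1/k})$ and $\Re\Theta(s+it)>0$. By Rouché's theorem, $\Lambda$ has a pole within $O(t^{-1/k})$ of $1+it$. Take $\gamma_0=1/k$. ∎

**5.4. Proof of Theorem 3(d).** By Theorem 2(b), we may assume that $\nu$ has an atom. Products of the $q_u$ are eigenvalues of matrices $A_w$, so they are algebraic numbers of bounded degree.

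Suppose that two of the $q_u$, say $q$ and $q'$, are multiplicatively independent. Baker's theorem [1] gives $|k\log q-k'\log q'|\ge(2+|k|+|k'|)^{-C}$ for integers $(k,k')\ne(0,0)$. Hence $\Re(1-Q(1+it))$ is positive for $t\ne0$, and at least $|t|^{-C}$ for large $|t|$. Since $Q'$ is bounded near the line, (11) gives H–tameness.

Otherwise, the group generated by the $q_u$ consists of rational powers of one number, and its elements have bounded degree. There are only finitely many algebraic numbers of bounded degree and height. So the group is discrete, hence cyclic. Then $Q$ has an imaginary period, and the zeros of $1-Q$ in a narrow strip all lie on $\sigma=1$. By §5.2, some of the non-real ones are poles. The source is periodic. ∎

## 6. Strong tameness.

In §§6.1–6.3, the source is regular and $\nu$ has no atom. If $A_u$ is nonzero on $U$, regularity applied to $A_zA_u$ gives $|\xi A_u|\ge cK^{-|u|}|\xi|$ on $U$. By (3), after enlarging $K\ge3$,
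$$|x-x'|\le K^{|u|}\,|x\cdot u-x'\cdot u|\qquad(x,x'\in U\cap D),\tag{12}$$
whenever both images are defined.

**6.1. The measure of small balls.**

**Lemma 9.** *There is $\kappa>0$ such that every ball of radius $\varepsilon$ has $\nu$-measure at most $C\varepsilon^\kappa$.*

*Proof.* Fix $k\ge1$. Let $zu$ be the shortest suffix of the past that has this form with $|u|\ge k$. The possible words $u$ have probabilities $p_{zu}$, and $|u|$ has an exponential tail by Lemma 2. For a ball $B$,
$$\nu(B)=\sum_u\int\mathbf 1_B(x\cdot u)P_x(u)\,d\nu_z(x).$$
Let $b_u(B)$ be the supremum of $P_x(u)$ over the points $x\in\Omega_z$ with $x\cdot u\in B$, or zero if there is none. Such a point is $x=\xi A_z$ with $|\xi|\le C$. By (1) and (2),
$$P_x(u)\le Cp_{zu},\qquad P_x(u)\,|x\cdot u-\alpha\cdot zu|\le Cp_{zu}\,\omega(zu).$$
If $B$ has centre $o$ and radius at most $\varepsilon_0$, it follows that
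$$\sum_ub_u(B)\le C\,\mathbb P\big(|\alpha\cdot zu-o|\le2\varepsilon_0\big)+C\varepsilon_0^{-1}\,\mathbb E\,\omega(zu),$$
with $C$ independent of $k$. As $k\to\infty$, we have $\alpha\cdot zu\to x_0$ and $\omega(zu)\to0$ almost surely. Since $\nu$ has no atom, we can fix $\varepsilon_0$, and then $k$, so that this sum is at most $1/2$ for all such $B$.

Now choose $\kappa$ so small that $C\sum_up_{zu}\big((2K^{|u|})^\kappa-1\big)\le1/2$. Then $\sum_ub_u(B)(2K^{|u|})^\kappa\le1$.

Let $\Phi(\varepsilon)$ be the supremum of the measures of the closed balls of radius $\varepsilon$. By (12), for $\varepsilon\le\varepsilon_0$,
$$\Phi(\varepsilon)\le\sup_B\sum_ub_u(B)\,\Phi(2K^{|u|}\varepsilon).$$
The bound $\Phi(\varepsilon)\le(\varepsilon/\varepsilon_0)^\kappa$ is trivial for $\varepsilon\ge\varepsilon_0$. It follows for all $\varepsilon$ by induction on dyadic ranges. ∎

**6.2. The points without cancellation.** Fix $b$ with $\rho^{b/2}\le \exp(-2)$, and then $\theta\in(\rho,1)$ with $\theta^{2b}\ge \exp(-1/2)$. Let $t$ be large, $b\log t\le n\le2b\log t$, and $\|f\|_{(t)}\le1$. Define
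$$F_k=\mathbf H_{1+it}^{\,n-k}f,\qquad G_n=1,\qquad G_k=(1-\theta)|F_k|^2+\theta\,\mathbf HG_{k+1}\quad(0\le k<n).$$
Since $|F_k|^2\le\mathbf H|F_{k+1}|^2$, downward induction gives
$$|F_k|^2\le G_k\le\mathbf HG_{k+1},\qquad \mathbf H^\ell G_{k+\ell}\le\theta^{-\ell}G_k,\qquad G_k\ge\theta^n\ge t^{-1/2}.\tag{13}$$
Iterating the definition also gives
$$\mathbf H^\ell|F_{k+\ell}|^2-|F_k|^2\le\theta^{-\ell}\big(G_k-|F_k|^2\big).\tag{14}$$
With $\lambda_k=G_k/\mathbf HG_{k+1}\le1$, we have
$$\int|F_0|^2d\nu\le\int G_0\,d\nu=\mathbb E\prod_{0\le k<n}\lambda_k(x_k).\tag{15}$$

The majorant $G_k$ also controls the oscillation of $F_k$. By Cauchy–Schwarz, (4) and (13),
$$\sum_{|w|=\ell}\mu(w)\big(t|x\cdot w-x'\cdot w|\big)^{1/4}G_{k+\ell}(x\cdot w)^{1/2}\le C\Big(\frac\rho\theta\Big)^{\ell/2}(t|x-x'|)^{1/4}G_k(x)^{1/2}.\tag{16}$$
Apply (6) to $F_{k+1}$. By (13), its last two terms are at most $C(t|x-x'|)^{1/4}G_k(x)^{1/2}$. Iterate up to time $n$ and sum (16) over $\ell$. This yields
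$$|F_k(x)-F_k(x')|\le C(t|x-x'|)^{1/4}G_k(x)^{1/2}.\tag{17}$$

For $\delta>0$, put $B_k=\{x:\lambda_k(x)\ge1-\delta\}$.

**Lemma 10.** *There is $c_2\in(0,1)$ with the following property. For each $c_1\in(0,c_2)$, there are $\ell$ and $\delta$, independent of $t$ and $f$, such that for $k\le n-\ell$ no two points $x,x'\in\Gamma\cap B_k$ satisfy $c_1\le t|x-x'|\le c_2$.*

*Proof.* Suppose that $x,x'$ are such points, with $g^2=G_k(x)\ge G_k(x')$. On $B_k$,
$$G_k-|F_k|^2\le\frac{\mathbf HG_{k+1}-G_k}{1-\theta}\le C\delta G_k .$$
In particular $|F_k(x)|\ge g/2$ for small $\delta$. The left side of (14), at $x$, is the variance of $P_x(w)^{it}F_{k+\ell}(x\cdot w)$ under $P_x$. With $F=F_{k+\ell}$, put
$$\mathcal E(w)=|P_x(w)^{it}F(x\cdot w)-F_k(x)|+|P_{x'}(w)^{it}F(x'\cdot w)-F_k(x')|+|F(x\cdot w)-F(x'\cdot w)|.$$
By (14), (16) and (17),
$$\sum_{|w|=\ell}\mu(w)\mathcal E(w)\le Cg\eta,\qquad\text{where }\eta=\delta^{1/2}\theta^{-\ell/2}+(\rho/\theta)^{\ell/2}.$$
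For all large $\ell$, the words with $y_w\in O_i$ have $\mu$-mass at least $c$, by Lemma 4. Choose one of them, $w_i$, with $\mathcal E(w_i)\le Cg\eta$, and put $R_i=P_{x'}(w_i)/P_x(w_i)$. Then $|R_i^{it}F_k(x)-F_k(x')|\le\mathcal E(w_i)$. Hence $|R_i^{it}-R_1^{it}|\le C\eta$ for all $i$.

On the other hand, Lemma 4 places $\max_it|\log R_i-\log R_1|$ in $[cc_1,Cc_2]$. Fix $c_2$ with $Cc_2\le1$. Taking $\ell$ large, and then $\delta$ small, gives a contradiction. ∎

**6.3. Proof of Theorem 3(b).** We show that few trajectories stay in the sets $B_k$ most of the time. Fix $\varepsilon\in(0,1/20)$ with $36\,bd\,\varepsilon\log K\le\kappa/4$. Next fix a large integer $L$, with $2b\log(L+1)\le\kappa L/4$. Apply Lemma 10 with $c_1=c_2K^{-2L}$. Take $n=qL$ and divide $[0,n)$ into $q$ blocks of length $L$.

We discard three events in (15).

1. One has $x_k\notin B_k$ at least $\varepsilon q$ times. The product in (15) is then at most $(1-\delta)^{\varepsilon q}$.
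2. At least $\varepsilon q$ blocks contain no visit to $\Gamma$. By Lemma 2 and the Markov property, this has probability at most $2^q(Ce^{-cL})^{\varepsilon q}\le2^{-q}$, for $L$ large.
3. One has $|x_k-\alpha\cdot(X_{j+1}\cdots X_k)|>1/t$ for some $0\le j\le n/4$ and $3n/4\le k\le n$. By (5), this has probability $O(1/t)$.

Outside these events, and for large $t$, there is a set of times $J=\{j_1<\dots<j_p\}\subset[0,n-\ell]$ such that $x_j\in\Gamma\cap B_j$ for all $j\in J$. We can take it with at most one time in each block, and missing at most $3\varepsilon q$ blocks. In particular $j_1\le n/4$ and $j_p\ge3n/4$. There are at most $(L+1)^q\le t^{\kappa/4}$ such sets.

Fix $J$ and a word $w$ of length $j_p-j_1$. Start from a point $x$ at time $j_1$, read $w$, and let $x^{(i)}$ be the prediction at time $j_i$. Let $Z$ be the set of $x$ such that
$$P_x(w)>0,\qquad x^{(i)}\in\Gamma\cap B_{j_i}\ \text{ for all }i,\qquad|x^{(p)}-\alpha\cdot w|\le1/t .$$
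By Lemma 10, the images at time $j_i$ of two points of $Z$ are either at distance less than $c_1/t$, or at distance more than $c_2/t$. Since $2c_1\le c_2$, the first alternative is an equivalence relation on $Z$. Let $N_i$ be its number of classes. We bound these numbers backwards.

- The last condition in the definition of $Z$ gives $N_p\le C$.
- If $j_i$ and $j_{i+1}$ lie in adjacent blocks, then $N_i\le N_{i+1}$. Indeed, by (12), two points that are equivalent at time $j_{i+1}$ are at distance at most $K^{2L}c_1/t=c_2/t$ at time $j_i$.
- In general, put $g=j_{i+1}-j_i$. A class for time $j_{i+1}$ has diameter at most $K^gc_1/t$ at time $j_i$. A packing bound gives $N_i\le K^{2dg}N_{i+1}$.

The gaps $g$ between non-adjacent blocks add up to at most $9\varepsilon n$. So $N_1\le CK^{18d\varepsilon n}\le Ct^{\kappa/4}$, and Lemma 9 gives $\nu(Z)\le Ct^{-3\kappa/4}$.

By (1), the probability that $x_{j_1}\in Z$ and that the next symbols spell $w$ is at most $Cp_wt^{-3\kappa/4}$. The sum over $w$ and $J$ is $O(t^{-\kappa/2})$. Since $q\asymp\log t$, (15) now gives
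$$\int|\mathbf H^n_{1+it}f|\,d\nu\le t^{-c}.$$

For a Hölder function $g\ge0$, the bounds (1), (4) and (5) give $\|\mathbf H^ng\|_\infty\le C\int g\,d\nu+C\rho^{n/2}[g]$. Apply this to $g=|\mathbf H^n_{1+it}f|$, for which $[g]\le Ct^{1/4}$. We get $\|\mathbf H^{2n}_{1+it}f\|_\infty\le Ct^{-c}$. By (7), $\|\mathbf H^{3n}_{1+it}\|_{(t)}\le t^{-c}$ for large $t$, with a smaller $c$. All powers of $\mathbf H_{1+it}$ are uniformly bounded in this norm, and $n\asymp\log t$. So the hypothesis of Proposition 1(b) holds. ∎

**6.4. Proof of Theorem 3(c).** Take $\Sigma=\{0,+,-\}$, $\varepsilon=1/10$, $\alpha=(1,0,0)$, $\beta=\alpha^{\mathsf T}$, and
$$A_0=\frac13\begin{pmatrix}1&0&0\\0&\varepsilon\cos\vartheta&-\varepsilon\sin\vartheta\\0&\varepsilon\sin\vartheta&\varepsilon\cos\vartheta\end{pmatrix},\qquad A_\pm=\frac13\begin{pmatrix}1&\pm\varepsilon&0\\\pm\varepsilon&0&0\\0&0&0\end{pmatrix}.$$
An orthogonal change of basis that sends $\alpha$ to $(1,1,1)/\sqrt3$ turns these into strictly positive matrices with doubly stochastic sum. So they define a hidden Markov source. The representation is minimal when $\sin\vartheta\ne0$.

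If $\cos n\vartheta=0$ for some $n$, then $A_+A_0^nA_+$ has rank one, and $\nu$ has an atom. These values of $\vartheta$ are dense.

Suppose that $\vartheta/\pi$ is irrational. Then $r=2$, and we may take $z=+$, with $U$ the plane of the first two coordinates. If $\Omega_z$ were finite, the words $+$ and $-+$ would permute it. On $U$, each of the matrices $A_+$ and $A_-A_+$ has eigenvalues of distinct moduli. A point of $\Omega_z$ would thus be an eigenvector of both, and hence of $A_++A_-$ and $A_+-A_-$. There is no such vector in $U$. By Lemma 8, $\nu$ has no atom.

For $k\ge1$, consider the set of $\vartheta$ for which $(s-1)\Lambda(s)$ is holomorphic on $\sigma>1-1/k$ and bounded there by $k(1+|s|)^k$. This set is closed, by Montel's theorem and the continuity of $\Lambda(s)$ in $\vartheta$ for $\sigma>1$. It has empty interior, by Theorem 3(a). These sets contain all the S–tame parameters. By Baire's theorem, some $\vartheta$ with $\vartheta/\pi$ irrational belongs to none of them. ∎

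**6.5. The corollary and the noisy chain.** The direct assertions of the Corollary follow from Theorems 1, 2 and 3. Conversely, suppose that $R(n)=n/h+O(n^{1-\delta})$ with $0<\delta<1$. The Poisson transform
$$\widetilde R(x)=\sum_w\big(1-(1+xp_w)e^{-xp_w}\big)$$
is then $x/h+O(x^{1-\delta})$ at infinity, and it is $O(x^2)$ at zero. For $1<\sigma<2$,
$$\int_0^\infty\widetilde R(x)\,x^{-s-1}dx=\frac{\Gamma(2-s)}s\,\Lambda(s),$$
where $\Gamma$ is here Euler's function. So $s=1$ is the only pole of $\Lambda$ in $\sigma>1-\delta$. By Theorem 3(a), $\nu$ has no atom.

For the erasure channel of §2.5, write $?$ for an erasure and $\varepsilon$ for its probability. The model has positive columns. An unerased symbol has a matrix of rank one, so $\nu$ has an atom. Moreover, $p_{0\,?^{n}0}$ is proportional to $\varepsilon^n(1+(1-2f)^{n+1})$, which gives a non-geometric pumping sequence. Theorems 2(b) and 3(a) apply.

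For the binary symmetric channel, the matrices are strictly positive and invertible. By positivity, the laws $P_x$ with $x\in\Omega$ are all equivalent. If there were an atom, Lemma 8 would reduce $\Omega_z$ to one point. By invertibility, $\Omega$ would be one point too, and the source would be memoryless. But consecutive outputs are correlated. So Theorem 3(b) applies.
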